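# The Parallelization of Stochastic Riccati Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel-in-time method for finite-horizon, time-varying LQR problems with multiplicative noise or Markov jumps. Their Riccati recursions cannot in general be evaluated exactly in sublinear arithmetic depth, so the known exact methods do not carry over. Assume that the cost matrices are at least the identity, and that a bound $\kappa$ on the optimal state-action cost matrices is given. Our method returns feedback gains that are optimal within a factor $1+\varepsilon$ from every state and time. It uses $O(\log\kappa+\log\log(1/\varepsilon))$ rounds of linking sub-trajectories, whatever the horizon $T$ and the dimension. In real arithmetic, its work is linear in $T$ and its depth is polylogarithmic in $T$, the dimension, $\kappa$ and $1/\varepsilon$. The dependence on $\kappa$ is nearly optimal. Deterministic methods that send a number of bits polynomial in the dimension and $\log(\kappa T)$ need $\Omega(\log\kappa/\log\log\kappa)$ rounds. When $\kappa$ may be exponentially large, the problem is P-hard.

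## I. INTRODUCTION

Riccati recursion produces the feedback policies of the Linear Quadratic Regulator (LQR) one stage at a time. Laine and Tomlin [1] showed that this computation can be divided among processors. Each sub-trajectory is solved as a function of its unknown end-points, and a small linear system links the pieces. Related constructions reach depth logarithmic in the horizon [2], [3].

These methods need the system matrices to be deterministic. In many applications they are random: actuator noise grows with the command, packets are dropped, or the plant switches between modes. The optimal policies are still linear, and are given by a *stochastic* Riccati recursion [4], [5]. A recursion of this kind also forms the backward pass of iterative LQG [6].

Exact parallelization fails for this recursion. For the scalar system $x_{t+1}=x_t+(1+\xi_t)u_t$, with unit costs and unit noise variance, it reads
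$$p\mapsto \frac{p^2+3p+1}{2p+1}.$$
The $T$-fold composition has degree $2^T$. An arithmetic operation at most doubles the degree, so exact evaluation needs depth $T$. This is Kung's argument [7]. Approximate methods exist, but the guarantees we know for them require a number of sequential steps polynomial in the horizon or in the condition number $\kappa$. That number grows as the time step shrinks, which is when parallelism is most needed.

We show that $O(\log\kappa)$ rounds suffice at fixed accuracy, for positive-definite costs. Two ingredients are used. First, the value matrices are kept explicit in a scalar parameter of the cost, as a short power series. Its convergence rate does not depend on the dynamics, and each round doubles the number of correct terms. Second, an artificial input joins the given problem to a trivial one by a short sequence of such expansions. No initial stabilizing policy is required.

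Section II derives the method and ends with the main result, Theorem 1. Section III proves the lower bounds, analyzes a simpler variant based on ordinary policy iteration, and discusses other methods.

## II. PARALLELIZING STOCHASTIC RICCATI RECURSION

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$ and $d=n+m$. The global problem is
$$
\begin{aligned}
\min\ \ &\mathbb E\Big[x_T^\top C_Tx_T+\sum_{t=0}^{T-1}z_t^\top C_tz_t\Big]\\
\text{s.t.}\ \ &x_{t+1}=\Big(F_{t,0}+\sum_{i=1}^{s}\xi_{t,i}F_{t,i}\Big)z_t .
\end{aligned}\tag{1}
$$
The $\xi_{t,i}$ are independent with mean zero and variance one, and $s\le d^2$. The input $u_t$ may depend on the noise before time $t$. Define
$$\Phi_t(P)=\sum_{i=0}^sF_{t,i}^\top PF_{t,i},\qquad \mathrm{Sc}(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}.$$
Dynamic programming gives $P_T=C_T$ and
$$H_t=C_t+\Phi_t(P_{t+1}),\qquad P_t=\mathrm{Sc}(H_t),\qquad K_t=-H_{t,uu}^{-1}H_{t,ux}.\tag{2}$$
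We mark the solution of (2) with a star and put $H_T^*=C_T$. We assume that a number $\kappa\ge16$ is given such that
$$C_t\succeq I,\qquad H_t^*\preceq\kappa I\qquad(0\le t\le T).\tag{3}$$

Markov jump systems are included. With mode matrices $F^a$ and transition probabilities $\pi_{ab}$, their coupled recursions are (2) for block-diagonal matrices. Block $a$ of $\Phi_t(P)$ is $\sum_b\pi_{ab}F^{a\top}P^{bb}F^a$, which has the required form. The dimensions are multiplied by the number of modes, and all steps below preserve the block structure.

We will vary the cost. For a sequence $W$ of positive-definite matrices, let $P[W]$ solve (2) with $W$ in place of $C$. Inequalities between sequences are meant at every $t$. Since $x^\top\mathrm{Sc}(H)x=\min_u z^\top Hz$, both $\mathrm{Sc}$ and $P[\cdot]$ are monotone and positively homogeneous.

An approximate solution $X$ for the cost $W$ is an exact solution for another cost. Set
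$$B_T=X_T,\qquad B_t=W_t+\mathrm{diag}\big(X_t-\mathrm{Sc}(W_t+\Phi_t(X_{t+1})),\,0\big).\tag{4}$$
Whenever $B\succ0$, we have $X=P[B]$.

### A. Dividing into Sub-trajectories

Fix gains $K_t$ and write $V_t=\begin{bmatrix}I\\K_t\end{bmatrix}$. The *value* of this policy for the cost $W$ is
$$Y_T=W_T,\qquad Y_t=V_t^\top\big(W_t+\Phi_t(Y_{t+1})\big)V_t.\tag{5}$$
This recursion is affine in $Y$, so it can be divided.

Choose link times $0=t_0<\dots<t_J=T$. Give each of $J$ processors the data of one sub-trajectory, and let all of them know $C_T$. Each processor composes its stages into a relation
$$Y_{t_{j-1}}=L_j(Y_{t_j})+c_j,\tag{6}$$
and broadcasts the $O(n^4)$ entries of $L_j$ and $c_j$. All processors solve (6) for the link values, and each substitutes back into its own stages. This takes one *round* of simultaneous broadcasts.

A *pass* takes a sequence $X$, computes gains from $W_t+\Phi_t(X_{t+1})$ as in (2), and returns their value $Y$. It is one step of policy iteration [8], [9], and costs one round. If $P,H,\bar K$ solve (2) for the cost $W$, completing the square gives
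$$Y_t-P_t=V_t^\top\Phi_t(Y_{t+1}-P_{t+1})V_t+(K_t-\bar K_t)^\top H_{t,uu}(K_t-\bar K_t).\tag{7}$$

We record the usual local convergence in the form needed later.

**Lemma 1.** *Assume (3). If $(1-\delta)P^*\preceq X\preceq(1+\delta)P^*$ and $\kappa\delta^2\le1/2$, then a pass for the cost $C$ returns $Y$ with $P^*\preceq Y\preceq(1+2\kappa\delta^2)P^*$.*

*Proof.* Fix $t$ and $x$, and use the norm defined by $H_t^*$. Put $\hat H=C_t+\Phi_t(X_{t+1})$. Let $z$ and $z^*$ minimize the forms $\hat H$ and $H_t^*$ over $u$, and let $e=z-z^*$. Then $e^\top\hat Hz=e^\top H_t^*z^*=0$, so
$$\|e\|^2=e^\top(H_t^*-\hat H)z\le\delta\|e\|\,\|z\|.$$
Hence $\|z\|^2=\|z^*\|^2+\|e\|^2\le x^\top P_t^*x+\kappa\delta^2z^\top C_tz$. In matrix form,
$$V_t^\top\big((1-\kappa\delta^2)C_t+\Phi_t(P^*_{t+1})\big)V_t\preceq P_t^*.$$
Backward induction in (5) gives $(1-\kappa\delta^2)Y\preceq P^*$. Also $Y\succeq P^*$ by optimality. ∎

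The main task is to reach this small neighborhood of $P^*$.

### B. Cost-explicit LQR

Suppose that $P[B]$ is known and $P[B-D]$ is wanted. We treat $P(\sigma)=P[B-\sigma D]$ as an explicit function of a scalar $\sigma$.

Only second moments enter (2), so in the analysis we take the $\xi_{t,i}$ to be random signs. Fix a starting time $t$. The pairs consisting of a deterministic state $x_t$ and an adapted input process form a finite-dimensional space $\mathcal H$. Write $cost_W$ for the quadratic form on $\mathcal H$ given by the expected cost from time $t$ onward. This space is exponentially large, and the algorithm never constructs it.

Use $cost_B$ as the inner product. Let $\mathcal H_1$ be the subspace where $x_t=0$. Its orthogonal complement $\mathcal H_0$ consists of the trajectories that are optimal for $B$. We identify $\mathcal H_0$ with $\mathbb R^n$, with squared norm $x^\top P_t[B]x$.

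**Lemma 2.** *Let $B\succ0$, and suppose $0\le cost_D\le\theta\,cost_B$ on $\mathcal H$ with $\theta<1$. Let $S$ be the self-adjoint operator representing $cost_D$. For $|\sigma|\le1$, the form $P_t(\sigma)$ on $\mathcal H_0$ is represented by*
$$I-\sigma S_{00}-\sigma^2S_{01}(I-\sigma S_{11})^{-1}S_{10}.\tag{8}$$
*If $Z_t$ is the sum of the first $k\ge1$ Taylor coefficients of $P_t(\sigma)$, then*
$$0\preceq Z_t-P_t(1)\preceq\frac{\theta^k}{1-\theta}P_t[B].\tag{9}$$

*Proof.* Minimizing the positive-definite form $I-\sigma S$ over the $\mathcal H_1$ component gives (8). The coefficient of $\sigma$ is $-S_{00}$. For $i\ge2$, the coefficient of $\sigma^i$ is $-S_{01}S_{11}^{i-2}S_{10}$. Thus for $i\ge1$ the coefficient of $\sigma^i$ lies between $-\theta^iI$ and $0$. Summing over $i\ge k$ gives (9). ∎

The hypothesis holds at every $t$ if $0\preceq D\preceq\theta B$. The bound is then independent of the dynamics and the horizon.

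To compute the coefficients, we run passes whose scalars are power series modulo $\sigma^k$. This use of Newton's method on series is classical [10].

**Lemma 3.** *Starting from the constant series $P[B]$, $\lceil\log_2k\rceil$ passes for the cost $B-\sigma D$ give $P(\sigma)$ modulo $\sigma^k$.*

*Proof.* Suppose $X\equiv P(\sigma)$ modulo $\sigma^j$, with $j\ge1$. The matrices to be inverted have positive-definite constant terms. So the gains are defined, and $K\equiv\bar K$ modulo $\sigma^j$. Identity (7) also holds for series, and its last term vanishes modulo $\sigma^{2j}$. Backward induction gives $Y\equiv P(\sigma)$ modulo $\sigma^{2j}$. ∎

### C. Connecting to a Solved Problem

We add an input $v_t\in\mathbb R^d$, similar to the virtual controls of [11]. In the dynamics, $z_t$ is replaced by $z_t-v_t$. The costs become
$$C_t^\tau=\mathrm{diag}(C_t,\tau I),\qquad C_T^\tau=C_T.$$
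This relaxed problem again has the form (1). Let $P^\tau$ be its solution. It increases with $\tau$ and satisfies $I\preceq P^\tau\preceq P^*$, since $v=0$ is allowed.

Minimizing over $v$ replaces $M=\Phi_t(P_{t+1})$ in (2) by $M(I+M/\tau)^{-1}$, and
$$M-M^2/\tau\preceq M(I+M/\tau)^{-1}\preceq\tau I.\tag{10}$$

Call $X$ *$\tau$-solved* if the cost $B$ given by (4), for the relaxed dynamics and $W=C^\tau$, satisfies
$$\tfrac12C^\tau\preceq B\preceq2C^\tau.$$

*Starting.* Take $\tau=1/2$, $X_T=C_T$ and $X_t=\mathrm{Sc}(C_t)$. By (10), one relaxed Riccati step from $X_{t+1}$ gives a matrix between $X_t$ and $\frac32X_t$. Since $\mathrm{diag}(X_t,0)\preceq C_t$, the sequence $X$ is $\tau$-solved.

*Advancing.* Put
$$\rho=\lceil\log_2\kappa\rceil,\qquad k=\lceil4\rho\ln(512\rho^2\kappa)\rceil=O(\log^2\kappa).$$
Let $X=P[B]$ be $\tau$-solved, and set $D=B-C^{\rho\tau}/(2\rho)$. From $C^\tau\preceq C^{\rho\tau}\preceq\rho C^\tau$ we obtain
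$$0\preceq D\preceq\theta B,\qquad\theta=1-\frac1{4\rho}.$$
Compute $Z$ by Lemma 3 and set $X'=2\rho Z$. Homogeneity gives $2\rho P[B-D]=P^{\rho\tau}$, and monotonicity gives $P[B]\preceq2P^{\rho\tau}$. By (9),
$$0\preceq X'-P^{\rho\tau}\preceq16\rho^2\theta^kP^{\rho\tau}\preceq\frac1{32\kappa}P^{\rho\tau}.\tag{11}$$

To leave room for rounding, we use only the weaker statement
$$(1-\eta)P^{\rho\tau}\preceq X'\preceq(1+\eta)P^{\rho\tau},\qquad\eta=\frac1{16\kappa}.\tag{12}$$
A Riccati step preserves these two inequalities. The residual in (4) therefore has norm at most $2\eta\kappa=1/8$. As $C_t\succeq I$, the sequence $X'$ is $\rho\tau$-solved. The next advance starts from an exactly solved problem, so errors do not accumulate between advances.

*Stopping.* For $\tau>\kappa^2$ we claim
$$P^\tau\succeq\alpha P^*,\qquad\alpha=1-\kappa^2/\tau.\tag{13}$$
This holds at time $T$. Suppose it holds at $t+1$, and apply (10) to $M=\alpha\Phi_t(P^*_{t+1})\preceq\kappa I$. By monotonicity,
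$$P_t^\tau\succeq\mathrm{Sc}\big(C_t+M-(\kappa^2/\tau)I\big)\succeq\mathrm{Sc}(\alpha H_t^*)=\alpha P_t^*,$$
which proves the claim. Once $\tau\ge16\kappa^3$, (12) and (13) place $X$ within a factor $1\pm1/(8\kappa)$ of $P^*$.

### D. Method Recap

1. Start with $\tau=1/2$, $X_t=\mathrm{Sc}(C_t)$ and $X_T=C_T$.
2. Advance from $\tau$ to $\rho\tau$ until $\tau\ge16\kappa^3$.
3. Remove the input $v$. Put $\delta_0=1/(8\kappa)$ and $\delta_{j+1}=4\kappa\delta_j^2$. Run $j$ ordinary passes, where $j\ge1$ is the first index with $\delta_j\le\varepsilon$. Return the last gains.

**Theorem 1.** *Assume (3), let $0<\varepsilon\le1/4$, and put $R=\log\kappa+\log\log(1/\varepsilon)$. The method makes $O(R)$ passes. The value $Y$ of the returned gains satisfies*
$$P_t^*\preceq Y_t\preceq(1+\varepsilon)P_t^*\qquad(0\le t\le T).$$

*(a) In real arithmetic it uses $O\big(Td^6(\log^5\kappa+\log\log(1/\varepsilon))\big)$ operations and has depth $O\big(R\log^2(Td\log\kappa)\big)$.*

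*(b) For any division into sub-trajectories it runs in $O(R)$ rounds. With exact local arithmetic, each processor need only broadcast $O(n^4\log^6(\kappa d/\varepsilon))$ bits in total. The broadcasts determine $P_0^*$ within a factor $1\pm\varepsilon$.*

*Proof.* Step 2 makes $O(\log\kappa/\log\rho)$ advances. Each takes $O(\log k)=O(\log\rho)$ passes, for a total of $O(\log\kappa)$. In Step 3, Lemma 1 bounds the error after $j$ passes by $\delta_j$, and $4\kappa\delta_j=2^{-2^j}$. This proves the pass count and the accuracy.

(a) The gains and the affine maps in (5) are formed at all stages simultaneously. We invert constant terms by Csanky's algorithm [12] and extend the inverses to series by Newton iteration. We then compose the affine maps by parallel prefix [13]. These maps have dimension $O(n^2)$. A pass with $k$ terms therefore takes $O(Td^6k^2)$ operations and depth $O(\log^2(Tdk))$. Passes in Step 3 have a single term. Summing gives (a).

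(b) We must bound the precision of the broadcasts. Call a quantity *moderate* if its norm is $\kappa^{O(1)}$, with an absolute exponent. Since $P^*\succeq I$, we have $\Phi_t(I)\preceq\kappa I$. During an advance, $B$, $B^{-1}$, $D$, $P[B]$ and the optimal gains for $B$ are therefore moderate.

For given gains, let $G$ be the linear operator taking a sequence $c$ to the solution of
$$Y_T=c_T,\qquad Y_t=V_t^\top\Phi_t(Y_{t+1})V_t+c_t.$$
At the optimal gains for $B$, this operator preserves order and maps the constant sequence $I$ to at most $2P[B]$. So it is moderate in the maximum norm over $t$.

On sequences of truncated series, use the submultiplicative norm
$$\|X\|_r=\sum_{i<k}r^i\max_t\|X_{t,i}\|,\qquad r=\kappa^{-c_0},$$
where $c_0$ is a large absolute constant. Lemma 2 gives $\|P(\sigma)-P[B]\|_r\le4\kappa r$.

Consider the ball of radius $\sqrt r$ about $P(\sigma)$. On it, the matrices $H_{uu}$ and the gains differ from those of $B$ by at most $\kappa^{O(1)}\sqrt r$. Neumann series show that $H_{uu}^{-1}$ and $G$ remain moderate, with exponents independent of $c_0$. A pass thus has a moderate Lipschitz constant on the ball. By (7), its output is within $\kappa^{O(1)}r\le\sqrt r/2$ of $P(\sigma)$.

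The maps $L_j$ and the solution operator of (6) are restrictions of $G$. Each $c_j$ is obtained by applying $G$ to a moderate sequence. Hence all are moderate, and rounding their entries to a sufficiently small accuracy $\nu$ changes the output of a pass by at most $(\kappa d)^{O(1)}\nu$.

The remaining passes of the advance amplify this change by at most $\kappa^{O(\log k)}$. Evaluation at $\sigma=1$ amplifies it by at most $r^{-k}$. The broadcast coefficients have size at most $\kappa^{O(1)}r^{-k}$. Thus $O(k\log\kappa+\log d)$ bits per coefficient keep the added error in $X'$ below $1/(32\kappa)$. Since $P^{\rho\tau}\succeq I$, (12) still holds.

In Step 3 the policy values are at most $2P^*$, so $G$ is again moderate. With $O(\log(\kappa d/\varepsilon))$ bits per entry, rounding adds at most $2\kappa\delta_j^2$ to the error in Lemma 1. The definition of $\delta_{j+1}$ allows for this. Counting entries and passes gives the stated total. The last link value at time $0$ is the required approximation of $P_0^*$. ∎

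## III. EVALUATION

We first show that the dependence on $\log\kappa$ is necessary. We then examine what can be done without power series, and compare with other methods.

### A. Parallel vs. Serial Riccati Recursion

The lower bounds use diagonal value matrices, whose entries $p_a$ we call *registers*. Take $C_t=I$ for $t<T$ and $F_{t,0}=0$. A noise matrix $e_af^\top$, with $e_a$ a coordinate vector, adds the term $p_a(f^\top z)^2$ to the form $H_t$.

Give each state coordinate its own inputs, and let each $f$ involve only one state coordinate and its inputs. Then $P_t$ stays diagonal. In one stage, each register can be replaced by $1$ plus any sum of old registers. For old registers $q_1,\dots,q_w$, we may also add the term
$$\mathrm{AND}(q)=\min_u\Big[\sum_{i<w}(1+q_i)u_i^2+q_w\Big(1-\sum_{i<w}u_i\Big)^2\Big]=\Big(\frac1{q_w}+\sum_{i<w}\frac1{1+q_i}\Big)^{-1}.$$
It satisfies
$$\frac1w\min_iq_i\le\mathrm{AND}(q)\le1+\min_iq_i.\tag{14}$$

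A *protocol* is any deterministic procedure in the setting of Section II-A. In each round, the processors simultaneously broadcast strings of prescribed lengths. Each string is an arbitrary function of the sender's data and the earlier broadcasts.

**Theorem 2.** *Let $J,w\ge2$. There is a family of problems satisfying (3), divided into $J$ equal sub-trajectories, with*
$$n=4w,\qquad m\le2w^2,\qquad T=J(2^w+1),\qquad\kappa=2^{(5J+6)w},$$
*and with the following property. Suppose that each processor sends at most $b<2^{w-1}$ bits in total, and that the broadcasts determine the diagonal of $P_0^*$ within a factor $2$. Then the protocol has at least $J$ rounds.*

*Consequently, for every fixed $c$, protocols sending at most $(d\log(\kappa T))^c$ bits per processor need $\Omega(\log\kappa/\log\log\kappa)$ rounds in the worst case.*

*Proof.* We encode pointer chasing. Let $M=2^w$, and number the processors backward in time. Processor $j$ holds a function $g_j$ from $\{0,1\}^w$ to itself. Put $y_0=0$ and $y_j=g_j(y_{j-1})$.

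A pointer is stored in $2w$ registers indexed by $(i,\beta)$. Register $(i,\beta)$ is *high* if bit $i$ of the pointer equals $\beta$, and *low* otherwise. Another $2w$ registers serve as accumulators. In $C_T$, the high registers for $y_0$ equal $h_0=8M(2M)^{2J}$, and all other registers equal $1$.

Sub-trajectory $j$ has one stage for each address $a\in\{0,1\}^w$. This stage adds $1$ to every register. If $g_j(a)_i=\beta$, it also adds to accumulator $(i,\beta)$ the AND of the pointer registers $(1,a_1),\dots,(w,a_w)$. A final stage sets each pointer register to $1$ plus its accumulator, and resets the accumulators to $1$.

Suppose that the sub-trajectory begins with high registers at least $h$, low registers at most $l$, and all registers at most $U$, where $l,U\ge M$. By (14), the address $y_{j-1}$ contributes at least $h/M$, and every other address contributes at most $l+M$. So the sub-trajectory ends with a representation of $y_j$. Its high registers are at least $h/M$, and its low registers are at most
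$$2+M(1+l+M)\le4Ml.$$
The same calculation bounds all registers by $4MU$ throughout.

After $J$ sub-trajectories, high registers are at least $8M(4M)^J$ and low registers are at most $M(4M)^J$. A factor-$2$ approximation therefore determines $y_J$. In each stage the vectors $f$ satisfy $\sum\|f\|^2\le8w^2$. Hence
$$\|H_t^*\|\le(1+8w^2)h_0(4M)^J\le M^{5J+6},$$
which verifies (3).

It remains to show that $J-1$ rounds cannot determine $y_J$. The argument is of the standard type for pointer chasing [14]. Call an address *good* for a set of functions if they take at least $M/2$ different values there. A set containing at least a fraction $2^{-b}$ of all functions has at most $b$ addresses that are not good. Indeed, each such address halves the upper bound on its size.

After $i$ rounds, the adversary has fixed the broadcasts and $g_1,\dots,g_i$. For each $j>i$ it keeps a set $\mathcal G_j$ of functions consistent with the broadcasts. This set has density at least $2^{-b_j}$, where $b_j$ is the number of bits that processor $j$ has sent. In addition, $y_i$ is good for $\mathcal G_{i+1}$. These conditions hold for $i=0$.

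In round $i+1\le J-1$, restrict each $\mathcal G_j$ with $j\ge i+2$ to its most common message. At most $b<M/2$ addresses are not good for the new $\mathcal G_{i+2}$. So we can fix $g_{i+1}\in\mathcal G_{i+1}$ such that $g_{i+1}(y_i)$ is good for it. This determines the remaining messages of the round and restores the conditions. After $J-1$ rounds, $y_J$ still has at least two possible values.

For the last claim, take $w=\lceil(c+2)\log_2J\rceil$. For large $J$, the allowed number of bits is $O(Jw^3)^c<2^{w-1}$. Also $J=\Omega(\log\kappa/\log\log\kappa)$. ∎

The protocol of Theorem 1(b), at fixed accuracy, belongs to this class. Its number of rounds is therefore optimal up to a factor $O(\log\log\kappa)$. There is also an obstruction when all processors share the data.

**Theorem 3.** *For rational data satisfying (3), approximating a diagonal entry of $P_0^*$ within a factor $2$ is P-hard, even when $\log\kappa=O(T)$.*

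*Proof.* Evaluating layered monotone circuits of fan-in two is P-complete [15]. Use one stage per layer and one register per gate of a layer. An OR gate computes $1+p_a+p_b$, and an AND gate computes $1+\mathrm{AND}(p_a,p_b)$. In $C_T$, represent false by $1$ and true by $h_0=8\cdot6^T$.

By (14), after $i$ layers false registers are at most $3^i$, true registers are at least $h_0/2^i$, and all registers are at most $3^ih_0$. The two possible outputs are separated by a factor $8$. Each $H_t^*$ has blocks of size at most two and norm $O(18^T)$. The construction uses logarithmic space. ∎

Without multiplicative noise, $P_0^*$ is a Schur complement of a matrix of polynomial size, and can be computed in NC whatever the value of $\kappa$. Unless $\mathrm{P}=\mathrm{NC}$, the stochastic problem has no such algorithm.

### B. Power Series vs. Ordinary Policy Iteration

Lemma 1 guarantees contraction when the relative error is of order $1/\kappa$. If the input to the pass is the value of a policy, the region of contraction is much larger.

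**Theorem 4.** *Let $W\succ0$ satisfy $W_t\succeq\mathrm{diag}(I_n,0)$ and $P=P[W]\preceq\kappa I$. Put $\Lambda=(\log_2\kappa+5)^2$. Suppose a policy has value $Y\preceq(1+\delta)P$, with $\Lambda\delta<1$. Then one pass gives a policy whose value $Y^+$ satisfies*
$$Y^+-P\preceq\Lambda\delta\,(Y-P)\preceq\Lambda\delta^2P.$$

The proof uses the Rademacher–Menshov dyadic decomposition. Its main estimate is an analogue of the matrix Carleson embedding theorem [16].

*Proof.* Apply (4) to $Y$. This gives $Y=P[B]$ with $B=W+D$, where $D_t=\mathrm{diag}(\Delta_t,0)$. We have $\Delta_t\succeq0$, because $Y$ is the value of a policy. The new gains $K^+$ are optimal for $B$. Their value for the cost $D$ is $Y-Y^+\preceq\delta Y$. We will show that
$$cost_D\le\Lambda\delta\,cost_B\tag{15}$$
for every trajectory.

Relabel the starting time as $0$. Describe a trajectory by the impulses $a_0=x_0$ and $a_{t+1}=u_t-K_t^+x_t$. With $H_t=B_t+\Phi_t(Y_{t+1})$, completing squares gives
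$$cost_B=a_0^\top Y_0a_0+\sum_t\mathbb E\,a_{t+1}^\top H_{t,uu}a_{t+1}.$$
For an interval $A$ of indices, let $E_A$ be the part of this sum belonging to $A$. Let $x^A$ be the trajectory driven by the same noise and by the impulses in $A$ alone.

If $A$ ends at $j$, then $x^A$ follows $K^+$ from time $j$ onward, and $\mathbb E\,x_j^{A\top}Y_jx_j^A\le E_A$. Since $Y\preceq2\kappa I$, the expected cost-to-go then shrinks by a factor $1-1/(2\kappa)$ or better at each stage. Hence, for $i\ge0$,
$$\sum_{t\ge j+i}\mathbb E\,x_t^{A\top}\Delta_tx_t^A\le\delta e^{-i/(2\kappa)}E_A.\tag{16}$$

Choose $N=2^\ell$ with $2\kappa\le N<4\kappa$. Split each set $\{0,\dots,t\}$ into aligned blocks of length $N$, followed by aligned dyadic intervals of distinct smaller lengths. The state $x_t$ is the sum of the corresponding states $x_t^A$.

Sort these terms into layers. There is one layer for each of the $\ell$ smaller lengths. For each $q\ge0$ there is another layer, containing the block that is followed by exactly $q$ full blocks. Within a layer, each $t$ uses at most one interval, and distinct intervals are disjoint.

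By (16), a layer has $D$-cost at most $\delta e^{-q}cost_B$, where $q=0$ for the smaller lengths. The triangle inequality gives
$$\sqrt{cost_D}\le\Big(\ell+\sum_{q\ge0}e^{-q/2}\Big)\sqrt{\delta\,cost_B}.$$
The factor in parentheses is at most $\log_2\kappa+5$, which proves (15).

Now use (8) with $\theta=\Lambda\delta$ and $\sigma=1$. The operator $S_{00}$ represents $Y-Y^+$, and $S_{01}(I-S_{11})^{-1}S_{10}$ represents $Y^+-P$. From $S^2\preceq\theta S$ we get $S_{01}S_{10}\preceq\theta S_{00}$. Therefore $(1-\theta)(Y^+-P)\preceq\theta(Y-Y^+)$, which rearranges to the claim. ∎

**Corollary.** *Under (3), the accuracy of Theorem 1 is reached by $O(\log^3\kappa+\log\log(1/\varepsilon))$ ordinary passes on the relaxed and original problems.*

*Proof.* Put $\gamma=1/(9\Lambda)$ and start with $\tau=\gamma$. Choose $u$ to minimize $z^\top C_tz$, and take $v=z$. This policy is optimal within a factor $1+\gamma$.

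After multiplying $\tau$ by $1+\gamma$, the factor is at most $1+3\gamma$. By Theorem 4, one pass restores it to $1+9\Lambda\gamma^2=1+\gamma$. After $O(\log^3\kappa)$ repetitions we have $\tau\ge16\kappa^3$. Another $O(\log\log\kappa)$ passes reduce the error to $1/(16\kappa)$. By (13), Step 3 of the method then applies. ∎

### C. Other Methods

Exact parallel methods extend to scenario trees [17], with work linear in the size of the tree. For (1), that size is exponential in $T$. The doubling structure of stochastic algebraic Riccati equations found in [18] likewise involves matrices of growing size.

The smoothing step of [1] passes value functions between neighboring sub-trajectories. It can be repeated for (2), but information then moves by only one sub-trajectory per round. The standard contraction bound for truncating the horizon is $1-1/\kappa$ per stage, and leads to windows of at least order $\kappa$. Semidefinite formulations [19] allow interior point methods, whose standard iteration bound grows like $\sqrt{Td}$.

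Newton's method for stochastic Riccati equations is known to converge from a stabilizing start, with a locally quadratic rate [9]. The global rates for policy optimization in [20] depend polynomially on conditioning. Parallel Newton methods for general recursions have been analyzed in terms of the stability of the recursion [21]. Continuation has also been applied to stochastic algebraic Riccati equations [22]. We know of no earlier bound for (2) that is polylogarithmic in the horizon, the dimension and $\kappa$ together. The closest result in spirit is the fast global convergence of Newton's method for probabilistic polynomial systems [23], whose unknowns are scalars.

## IV. CONCLUSION

For positive-definite costs, stochastic Riccati recursion can be approximated in parallel with a number of rounds logarithmic in its condition number and independent of its horizon and dimension. Among deterministic protocols with short messages, this number is optimal at fixed accuracy up to a factor $O(\log\log\kappa)$. The results are theoretical, and we have not measured running times. The method uses more arithmetic per stage than the serial recursion, because it composes linear maps on matrices. Reducing that overhead, and treating semidefinite costs, are left open.
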